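# On the Optimal Radius of the KL Robust Satisficing Guarantee for Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust satisficing with the Kullback–Leibler divergence returns a decision and a fragility $\lambda$, and promises that the true loss exceeds the target by at most $\lambda r$. For $N$ samples on $K$ points, Yan, Zhou and Guo obtain a radius $r$ of order $K/N$ by smoothing the empirical distribution. We determine how far a better reference distribution, chosen without seeing the loss, can reduce this radius. We assume that the loss is convex in $d$ parameters, the target is fixed in advance, and the model is solved exactly. For large $K$, $d\le\sqrt K$, failure probability $\delta\le1/\log K$ and $N\ge d+\log(1/\delta)$, the optimal radius is of order $(d+\log(1/\delta))\log K/N$. No bound on the range or Lipschitz constant of the loss enters. This radius is attained by giving the samples random weights that span many orders of magnitude. In contrast, for $2\le d\le K^{1/20}$ and $N\ge d\log^2K$, every additive smoothing rule needs radius $\Omega(d\log^2K/N)$, and every rule that gives equal probabilities to equal counts needs $\Omega(d\log^2K/(N\log\log K))$.

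## 1 Introduction

A decision optimized on a sample tends to look better on that sample than on new data. Distributionally robust optimization (DRO) counters this by hedging against a ball of distributions. Robust Satisficing (RS) [1] instead fixes a target $\tau$ and minimizes the fragility $\lambda$, the rate at which the loss may exceed the target as the distribution moves away from a reference $\mathbb Q$.

Yan, Zhou and Guo [2] develop this framework for the Kullback–Leibler divergence (KL-RS). Their out-of-sample guarantees for the solution $(\theta^*,\lambda^*)$ have the form

$$\mathbb E_{\mathbb P^*}[l(\theta^*,\tilde z)]\le\tau+\lambda^*r. \tag{1}$$

The finite-sample version [2, Theorem 3.5] takes $\mathbb Q$ to be the Laplace estimator and $r$ to be a high-probability bound on $D_{KL}(\mathbb P^*\Vert\mathbb Q)$. This radius is small only when the sample size $N$ exceeds the number $K$ of possible observations, which is typically exponential in the number of features.

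No estimator makes this divergence uniformly small with fewer samples [3]. However, (1) concerns a single decision, and it may hold even when $\mathbb Q$ is far from $\mathbb P^*$. In this paper, we ask how small $r$ can be and which reference achieves it.

### 1.1 Contribution

Our results concern large $K$, a target fixed before sampling, exact optimal solutions, and references that do not depend on the loss. The failure probability is $\delta\le1/10$.

(*i*). We prove a lower bound for every reference. For $d\le\sqrt K$ and $N\ge d+\log(1/\delta)$, affine losses with $d$ parameters force $r=\Omega((d+\log(1/\delta))\log K/N)$. For $d\ge K-1$, the reduction in [2] to estimation in KL divergence loses nothing.

(*ii*). We construct a reference with $r=O((d+\log(1/\delta)+\log\log K)\log K/N)$ for all convex losses with $d$ parameters. For fixed $d$, this improves the dependence on $K$ from linear to nearly logarithmic. It matches (*i*) when $\delta\le1/\log K$ or $d\ge\log\log K$.

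(*iii*). We show that conventional smoothing is suboptimal at moderate confidence. For $2\le d\le K^{1/20}$ and $N\ge d\log^2K$, additive smoothing needs $r=\Omega(d\log^2K/N)$, however the pseudo-count is chosen. Up to a factor $\log\log K$, the same holds for every estimator that treats equal counts equally.

### 1.2 Related Work

The finite-sample guarantee in [2] uses an inequality of Canonne, Sun and Suresh [4]. Mourtada [3] subsequently showed that the minimax high-probability KL error has order $(K+\log K\log(1/\delta))/N$ for $N\ge K\ge5000$ and $\log(1/\delta)\lesssim N$. To our knowledge, this gives the best previous distribution-free radius in (1). The hard distributions in (*i*) follow his two-point and sparse lower bounds. The additional step is to make the KL-RS optimizer realize the divergence with only $d$ parameters.

Other statistical analyses of RS use the Wasserstein distance and Lipschitz losses [5, 6]. For divergence-based DRO, radii independent of $K$ are known asymptotically [7, 8], and in finite samples with additional terms that depend on the range of the loss [9]. Bounds for the tilted risk treat a fixed tilt under range or moment conditions [10]. Inequality (1) has no additional term, and its tilt $1/\lambda^*$ depends on the data and can be arbitrarily large.

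Our example in (*iii*) uses narrow convex caps in the plane, as Feldman [11] does. Making the minimizer encode the sample is also a known device in stochastic convex optimization; see [12]. Random weights appear in the Bayesian bootstrap [13] and in Dirichlet-process DRO [14]. Ours come from Lawrance's decomposition of the Gamma law [15]. Bounding a Jacobian and then removing smoothness by approximation follows the analysis of objective perturbation [16, 17]. The saddle function in our proof is of generalized empirical likelihood type [18].

## 2 Preliminaries

**Notation.** Observations lie in $[K]=\{1,\dots,K\}$. The samples $\hat z_1,\dots,\hat z_N$ are drawn independently from $\mathbb P^*$, and $N_j$ counts the occurrences of $j$. We write $\zeta=\log(1/\delta)$. Gamma variables have unit scale.

**Convex instances.** An *instance with $d$ parameters* consists of a nonempty compact convex set $\Theta\subset\mathbb R^d$, continuous convex losses $l(\cdot,j)$ on $\Theta$, and a target $\tau$. We put $f_j=l(\cdot,j)-\tau$.

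**The KL-RS model.** Given a reference $\mathbb Q$, the model is

$$\min_{\theta\in\Theta,\ \lambda\ge0}\lambda\quad\text{s.t.}\quad\mathbb E_{\mathbb P}[l(\theta,\tilde z)]\le\tau+\lambda D_{KL}(\mathbb P\Vert\mathbb Q)\quad\forall\,\mathbb P\ll\mathbb Q. \tag{2}$$

By [2, Theorem 3.1], the constraint for $\lambda>0$ is equivalent to

$$\sum_j\mathbb Q_j\big(e^{f_j(\theta)/\lambda}-1\big)\le0. \tag{3}$$

For $\lambda=0$, it says that $f_j(\theta)\le0$ on the support of $\mathbb Q$. The feasible set is closed, so an optimum exists whenever the model is feasible. If $\lambda^*>0$, then $\theta^*$ minimizes the left side of (3) at $\lambda^*$, and the minimum is zero. Otherwise $\lambda$ could be decreased.

## 3 The Optimal Radius of the KL-RS Model

### 3.1 Problem Formulation and Guarantees

**Definition 3.1.** A *rule* is a possibly randomized map from the sample to a reference $\mathbb Q$ on $[K]$. It may depend on $K,N,d,\delta$, but not on the instance. A radius $r\ge0$ is *valid* for the rule if, for every $\mathbb P^*$ and every instance with $d$ parameters, all optimal solutions of (2) satisfy (1) with probability at least $1-\delta$. An infeasible model counts as a success. We write $r^*$ for the infimum of the valid radii over all rules.

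We first identify when the argument of [2] is exact. All proofs are in Appendix A.

**Proposition 3.2.** *Fix a rule and a radius $r\ge0$.*

*(a) Suppose $r$ is valid, even just for affine losses. Fix $\mathbb P^*$ and a partition of $[K]$ into at most $d+1$ cells, and let $p,q$ be the cell probabilities under $\mathbb P^*,\mathbb Q$. Then $\Pr(D_{KL}(p\Vert q)>r)\le\delta$.*

*(b) For $d\ge K-1$, $r$ is valid if and only if $\Pr(D_{KL}(\mathbb P^*\Vert\mathbb Q)>r)\le\delta$ for every $\mathbb P^*$.*

*(c) If (1) is required of all feasible solutions, the equivalence in (b) holds for every $d\ge2$.*

Applying (a) to a point mass shows that Laplace smoothing needs $r\ge\log\frac{N+K}{N+1}$, even with one parameter. By (b) and (c), an improvement on [3] for $d\ge2$ must use both the small number of parameters and the optimality of the solution. In particular, it cannot come from a bound that is uniform over feasible solutions.

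**Finite-sample guarantee.** Our main result gives this improvement and its limit.

**Theorem 3.3.** *There are absolute constants $K_0,C$ such that the following hold for $K\ge K_0$ and $0<\delta\le1/10$.*

*(a) If $1\le d\le\sqrt K$ and $N\ge d+\log(1/\delta)$, every valid radius of every rule satisfies*

$$r\ge\frac{(d+\log(1/\delta))\log K}{88N}.$$

*This holds even if validity is required only for affine losses.*

*(b) For all $d,N\ge1$, Algorithm 1 has the valid radius*

$$r=C\,\frac{(d+\log(1/\delta)+\log\log K)\log K}{N}.$$

*Thus, in the range of (a), $r^*\asymp(d+\log(1/\delta))\log K/N$ whenever $\delta\le1/\log K$ or $d\ge\log\log K$.*

**Continuous distributions.** The lower bound grows with $K$, whereas [2, Theorem 3.4] states an asymptotic guarantee for every feasible solution under a continuous $\mathbb P^*$, assuming only a bounded loss. That statement needs a restriction on how the decision depends on the sample. Let $\tilde z$ be uniform on $[0,1]$, $l(\theta,z)=-\cos(2\pi\theta z)$ for $\theta\ge1$, and $\tau=-1/2$. By Dirichlet's simultaneous approximation theorem, some integer $\theta$ makes every training loss at most $\tau$. The pair $(\theta,1)$ is feasible and has true loss $0$. It violates (1) with $r=1/4$ on every sample, although the stated confidence tends to one.

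### 3.2 Smoothing Rules

A rule is *additive* if $\mathbb Q_j=\alpha+\beta N_j$, where $\alpha,\beta\ge0$ may depend arbitrarily on the sample and on random coins. This includes the empirical distribution, Laplace smoothing, and the minimax estimator of [3]. Following [19], a rule is *natural* if $N_j=N_{j'}$ always implies $\mathbb Q_j=\mathbb Q_{j'}$. This also covers Good–Turing estimation and absolute discounting.

**Theorem 3.4.** *There are absolute constants $K_0,c>0$ with the following property. Let $K\ge K_0$, $2\le d\le K^{1/20}$, $0<\delta\le1/10$ and $N\ge d\log^2K$. Every valid radius satisfies*

$$r\ge c\,\frac{d\log^2K}{N}\ \text{ for an additive rule},\qquad r\ge c\,\frac{d\log^2K}{N\log\log K}\ \text{ for a natural rule}.$$

*In each case, one distribution and one instance with losses in $[-1,1]$ defeat all rules in the class.*

In this range, for $1/\log K\le\delta\le1/10$, every natural rule is therefore suboptimal by a factor $\Omega(\log K/(\log\log K)^2)$. In the additive example, each pair of parameters records which of about $\log K$ rare points were missed. The optimizer then accepts a loss of order $\lambda^*\log K$ on every missed point.

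## 4 The Algorithm for Constructing the Reference

Put $L=3\log K$, $\beta=e^{-L}=K^{-3}$, $h=2\log(K/\delta)$ and $\alpha=h/K^2$. Below, $U_i,U'_j$ are uniform on $[0,1]$, $E_i$ is standard exponential, and all draws use fresh randomness.

> **Algorithm 1: Randomly reweighted reference**
>
> 1. Draw $n_1,n_2\sim\mathrm{Poisson}(N/4)$. If $N<12\zeta$ or $n_1+n_2>N$, output the uniform distribution.
> 2. Give each sample $i\le n_1$ the weight $\beta^{U_i}E_i$. Let $S_j$ be the total weight at point $j$.
> 3. Let $M_j$ count $j$ among the next $n_2$ samples. Draw $B_j\sim\mathrm{Gamma}(M_j+3h)$ and set $A_j=\alpha e^{U'_j}$.
> 4. Output $\mathbb Q_j\propto q_j=S_j+\beta B_j+A_j$.

The algorithm uses $O(N+K)$ random draws and does not need to know $d$. The model (2) itself is unchanged.

Each $q_j$ is distributed as a Gamma variable of shape $N\mathbb P^*_j/(4L)$ plus a small independent term, outside an event of small probability. Suppose the solution violates (1). We move the weights toward the points with large losses, and show that this increases their density by a factor exponential in $Nr/L$. Convexity makes the move injective once one additional number is recorded. Since the optimizer has only $d$ parameters, its response to the weights shrinks volume by at most a factor $2^d$. Violations must therefore be rare. Recording the additional number causes the $\log\log K$ term.

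## 5 Conclusion

For unrestricted losses, the KL-RS guarantee is exactly as hard as estimating the distribution in KL divergence. For exact solutions of convex instances, in the matching range of Theorem 3.3, the optimal radius has order $(d+\log(1/\delta))\log K/N$. In the range of Theorem 3.4 and at moderate confidence, attaining it requires unequal probabilities for equally frequent observations. It remains open whether the $\log\log K$ term can be removed, and whether a similar construction works for the hierarchical model of [2].

## A Technical Results and Proofs

Outside A.1, $K$ exceeds a sufficiently large absolute constant. The letter $C$ denotes absolute constants.

We use $D_{KL}(p\Vert q)=\sum_i\Delta(p_i,q_i)$, where

$$\Delta(a,b)=a\log(a/b)-a+b=\sup_z\{az-b(e^z-1)\}\ge0.$$

In particular,

$$\Delta(0,b)=b,\qquad\Delta(a,b)\ge a(\log(a/b)-1),\qquad\Delta(a,b)\ge b/2-a. \tag{4}$$

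We also use the convex set $\mathcal D=\{(x,y):x^2\le y\le x\}$ and, for $c\in[0,1]$, the affine function

$$\psi_c(x,y)=y-2cx+c^2=(y-x^2)+(x-c)^2.$$

Since $\mathcal D$ is the convex hull of $\{(x,x^2):0\le x\le1\}$, we have $0\le\psi_c\le1$ on $\mathcal D$.

Our hard distributions vanish at some points. A violation is a strict inequality and the law of the sample is continuous in $\mathbb P^*$. The lower bounds therefore persist if full support is required.

### A.1 Proof of Proposition 3.2

(a) Let there be $m\le d+1$ cells, and let $\mathcal H=\{\theta\in\mathbb R^m:\langle p,\theta\rangle=1\}$. This affine space has dimension at most $d$. Instance $n$ has domain $\mathcal H\cap[-n,n]^m$, target $0$, and loss $\theta_i$ on cell $i$. Every decision has true loss $1$.

Suppose $D_{KL}(p\Vert q)>r$. By the variational formula for the divergence, some $g\in\mathbb R^m$ satisfies $\sum_iq_ie^{g_i}<1$ and $\langle p,g\rangle>r$. Put $\lambda=1/\langle p,g\rangle$. The pair $(\lambda g,\lambda)$ is feasible for all large $n$, so $\lambda^*r\le\lambda r<1$ and (1) fails. Fatou's lemma gives the claim.

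(b) Apply (a) to the partition into singletons. The converse follows by taking $\mathbb P=\mathbb P^*$ in (2).

(c) Use singletons again. Since $\sum_iq_ie^{g_i}<1$ is strict, we can replace $\lambda g$ by a member of a fixed dense sequence $v^1,v^2,\dots$ in $\mathcal H$. On $\mathcal D$, define instance $n$ by $\tau=0$ and

$$l(\theta,j)=\max_{i\le n}\{v^i_j-W_n\psi_{1/i}(\theta)\}.$$

For large enough $W_n$, the loss vector at $(1/i,1/i^2)$ is $v^i$ for every $i\le n$. Thus $D_{KL}(\mathbb P^*\Vert\mathbb Q)>r$ yields a feasible solution violating (1) for all large $n$. Apply Fatou's lemma again. The converse is as in (b). ∎

### A.2 Proof of Theorem 3.3(a)

Any radius larger than a valid one is valid. It suffices to show that neither $\zeta\log K/(8N)$ nor $d\log K/(80N)$ is valid, because $\max\{\zeta/8,d/80\}\ge(d+\zeta)/88$.

**The confidence term.** Put $p=\zeta/(4N)\le1/4$, and suppose $r=p\log K/2$ is valid. Apply Proposition 3.2(a) to the point mass at $1$. On the all-ones sample, $1-\mathbb Q_1\le r$ with probability at least $0.9$. In that event, at least half of the points $j\ge2$ have $\mathbb Q_j\le2r/(K-1)$. Hence some fixed $j$ has this property with probability at least $0.45$.

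Now let $\mathbb P^*$ put mass $p$ on $j$ and the rest on $1$. The all-ones sample has probability at least $e^{-2pN}=\sqrt\delta$. With probability at least $0.45\sqrt\delta>\delta$, we therefore have

$$\Delta(p,\mathbb Q_j)\ge p\Big(\log\frac{K-1}{\log K}-1\Big)>r.$$

This contradicts Proposition 3.2(a) for $\{j\}$ and its complement.

**The dimension term.** Put $p=1/(10N)$, and suppose $r=dp\log K/8$ is valid. Choose a uniformly random $d$-subset $T$ of $\{2,\dots,K\}$. Let $\mathbb P^*$ put mass $p$ on each point of $T$ and the rest on $1$.

Call $j\ge2$ *large* if $\mathbb Q_j>pK^{-1/3}$. By Proposition 3.2(a), the complement of $T\cup\{1\}$ has $\mathbb Q$-mass at most $r$ with probability at least $0.9$. There are then at most $d+rK^{1/3}/p\le K/20$ large points. Let $\mathcal E$ be the event that at most $K/20$ points are large.

Given the sample and $\mathbb Q$, the unobserved part of $T$ is a uniform subset of the unobserved points of $\{2,\dots,K\}$, which number at least $K/2$. On $\mathcal E$, the conditional expected number of unobserved large points in $T$ is thus at most $d/10$. The expected number of observed points in $T$ is also at most $d/10$.

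By Markov's inequality, with probability at least $0.9-0.4$, at least $d/2$ points of $T$ are not large. Then

$$\sum_{j\in T}\Delta(p,\mathbb Q_j)\ge\frac{dp}2\Big(\frac{\log K}3-1\Big)>r.$$

For some fixed $T$, this has probability at least $1/2$. That contradicts Proposition 3.2(a) for the singletons of $T$ and their complement. ∎

### A.3 Two Lemmas for the Upper Bound

Call an instance *regular* if its domain is instead $\mathbb R^d$ and its losses are infinitely differentiable and strongly convex.

**Lemma A.1.** *Suppose a rule always outputs a reference of full support. A radius that is valid for regular instances is valid for all instances.*

*Proof.* Given an instance, let

$$\bar f^n_j(\theta)=\min_{\theta'\in\Theta}\{f_j(\theta')+n\Vert\theta-\theta'\Vert\}.$$

This function is convex and $n$-Lipschitz. Convolve it with a smooth probability density supported in the ball of radius $n^{-2}$, add $\Vert\theta\Vert^2/n$, and subtract $(1+\max_\Theta\Vert\theta\Vert^2)/n$. The result $f^n_j$ is regular, is at most $f_j$ on $\Theta$, and is at least $\bar f^n_j-O(1/n)$ everywhere. Consequently, if $f^n_j(\theta_n)$ is bounded above, then $\operatorname{dist}(\theta_n,\Theta)\to0$. If also $\theta_n\to\theta$, then $\liminf f^n_j(\theta_n)\ge f_j(\theta)$.

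Fix a full-support $\mathbb Q$ for which an optimum $(\theta^*,\lambda^*)$ violates (1). Then $\lambda^*>0$, since otherwise all $f_j(\theta^*)\le0$. All optima have the same loss vector, since otherwise their midpoint would satisfy (3) strictly.

The pair $(\theta^*,\lambda^*)$ is feasible for $f^n$. By coercivity, that instance has an optimum $(\theta_n,\lambda_n)$, with $\lambda_n\le\lambda^*$ and $f^n_j(\theta_n)\le\lambda^*\log(1/\mathbb Q_j)$. This sequence is bounded. Every limit point satisfies (2) for the original instance and is therefore optimal. Hence $\lambda_n\to\lambda^*$ and $\liminf f^n_j(\theta_n)\ge f_j(\theta^*)$ for each $j$.

It follows that (1) fails for $f^n$ for all large $n$. Fatou's lemma completes the proof. ∎

For $0<s\le1/2$ and $u>-1$, define

$$v_s(u)=\frac{1+su-(1+u)^s}{1-s}.$$

With $b=\sqrt{1+u}-1$, we have

$$sb^2\le v_s(u)\le b^2,\qquad v_s(u)\le\frac{2su^2}{1+u}. \tag{5}$$

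For the first pair of bounds, the numerator is concave in $s\in[0,1]$, vanishes at both ends, and equals $b^2/2$ at $s=1/2$. For $s\le1/2$ it therefore lies between $sb^2$ and $(1-s)b^2$. The last bound follows from $(1+u)^s\ge1+s\log(1+u)\ge1+su/(1+u)$.

**Lemma A.2.** *Let $f_1,\dots,f_m$ be regular on $\mathbb R^d$. Fix $\xi_i\ge0$ and $s_i\in(0,1/2]$. For $x\in\mathbb R^m$, use the reference proportional to $q_i=e^{x_i}+\xi_i$. Let $X$ be the set of $x$ for which the model is feasible and $\lambda^*>0$. For $x\in X$ and $\eta\in(0,1)$, put*

$$g_i=\frac{f_i(\theta^*)}{\lambda^*},\qquad u_i=\eta(e^{g_i}-1),\qquad y_i=x_i+s_i\log(1+u_i),\qquad V=\sum_ie^{x_i}v_{s_i}(u_i).$$

*Then $X$ is open, and $(x,\eta)\mapsto(y,V)$ is smooth and injective. Its absolute Jacobian determinant is at least $2^{-d-1}V>0$.*

*Proof.* **Smoothness.** Write $t=1/\lambda$ and $c_i(\theta,t)=e^{tf_i(\theta)}-1$. For $x\in X$, the optimum is unique by strict convexity and solves

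$$F(x,\theta,t):=\Big(\sum_iq_i\nabla_\theta c_i,\ \sum_iq_ic_i\Big)=0.$$

Moreover $g\ne0$, since $\lambda=0$ is infeasible.

Conversely, consider any solution of $F=0$ with $t>0$ and $g=tf(\theta)\ne0$. Put $\pi_i=q_ie^{g_i}$ and

$$\kappa=\langle\pi,g\rangle=\sum_iq_i(g_ie^{g_i}-e^{g_i}+1)>0.$$

The point $\theta$ minimizes the convex function $\langle\pi,f(\cdot)\rangle$. Hence every $g'=t'f(\theta')$ with $t'>0$ satisfies

$$\langle\pi,g'-g\rangle\ge(t'/t-1)\kappa. \tag{6}$$

If $(\theta',1/t')$ is feasible, then $0\ge\sum_iq_i(e^{g'_i}-e^{g_i})\ge\langle\pi,g'-g\rangle$, so $t'\le t$. Thus $(\theta,1/t)$ is optimal.

At such a solution, $\partial F/\partial(\theta,t)$ is block triangular. Its determinant is $(\kappa/t)\det H$, where $H=\sum_iq_i\nabla^2_\theta c_i\succ0$. The implicit function theorem shows that $X$ is open and that the optimum is smooth in $x$.

**Injectivity.** For free variables $(y,g,\eta)$, with $u_i=\eta(e^{g_i}-1)$, define

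$$\mathcal L(y,g,\eta)=\sum_i\Big[e^{y_i}\frac{(1+u_i)^{1-s_i}-1}{1-s_i}+\xi_iu_i\Big].$$

The derivative of summand $i$ in $u_i$ is $e^{y_i}(1+u_i)^{-s_i}+\xi_i$. This equals $q_i$ at $x_i=y_i-s_i\log(1+u_i)$. In particular, $\mathcal L$ is strictly concave in $\eta$ when $g\ne0$. Also,

$$\frac{\partial\log(1+u_i)}{\partial g_i}=\frac{\eta e^{g_i}}{1+u_i}\le1. \tag{7}$$

Thus $e^{g_i}(1+u_i)^{-s_i}$ is strictly increasing in $g_i$, and $\mathcal L$ is strictly convex in $g$.

At a point arising from $(x,\eta)\in X\times(0,1)$, the identity $\sum_iq_iu_i=0$ gives

$$\mathcal L=V,\qquad\partial_\eta\mathcal L=0,\qquad\nabla_g\mathcal L=\eta\pi.$$

Suppose $(x,\eta)$ and $(x',\eta')$ have the same image, and label them so that $t'\ge t$. By concavity, convexity and (6),

$$V=\mathcal L(y,g',\eta')\ge\mathcal L(y,g',\eta)\ge\mathcal L(y,g,\eta)+\eta\langle\pi,g'-g\rangle\ge V.$$

Strictness forces $\eta'=\eta$ and $g'=g$. Hence $x'=x$.

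**The Jacobian.** Let $J$ be the absolute Jacobian determinant, and substitute $g=tf(\theta)$. Implicit differentiation and the Schur complement formula give

$$J\,\frac\kappa t\det H=\Big|\det\frac{\partial(y,\mathcal L,F)}{\partial(x,\eta,\theta,t)}\Big|.$$

At fixed $(\eta,\theta,t)$, the map $x\mapsto y$ is a translation. The right side therefore equals $|\det\partial(\mathcal L,F)/\partial(\eta,\theta,t)|$ computed at fixed $y$. In these variables, $F=(\mathcal L_\theta/\eta,\mathcal L_\eta)$ identically. At the solution, $\mathcal L_\eta=0$, $\mathcal L_\theta=0$ and $\mathcal L_t=\eta\kappa/t$. Expanding along the row of $\mathcal L$ yields

$$J=\eta\,\frac{\det(\mathcal L_{\theta\theta}/\eta)}{\det H}\Big(-\mathcal L_{\eta\eta}+\mathcal L_{\eta\theta}\mathcal L_{\theta\theta}^{-1}\mathcal L_{\theta\eta}\Big).$$

Convexity of $f_i$ gives $\nabla_\theta c_i\nabla_\theta c_i^\top\preceq e^{g_i}\nabla_\theta^2c_i$. By (7) and $s_ie^{x_i}\le q_i/2$,

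$$\frac{\mathcal L_{\theta\theta}}\eta=H-\sum_i\frac{s_ie^{x_i}\eta}{1+u_i}\nabla_\theta c_i\nabla_\theta c_i^\top\succeq\frac H2.$$

By (5),

$$-\mathcal L_{\eta\eta}=\frac1{\eta^2}\sum_i\frac{s_ie^{x_i}u_i^2}{1+u_i}\ge\frac V{2\eta^2}.$$

Thus $J\ge2^{-d-1}V$. Finally, $V>0$ by (5), since $g\ne0$. ∎

### A.4 Proof of Theorem 3.3(b)

Let $R=C_1(d+\zeta+\log\log K)$ for a large absolute constant $C_1\ge8$, and let $r=4LR/N$.

If $N<12\zeta$, the reference is uniform and $r\ge\log K\ge D_{KL}(\mathbb P^*\Vert\mathbb Q)$, so (1) holds. Assume $N\ge12\zeta$. By Lemma A.1, we may also assume that the instance is regular. We analyze Steps 2–4 on an infinite sample. This changes the output with probability at most

$$\Pr(\mathrm{Poisson}(N/2)>N)\le e^{-N/6}\le\delta^2.$$

**Step 1: a Gamma representation.** Put $a_j=N\mathbb P^*_j/(4L)$. The counts in both parts of the sample are independent $\mathrm{Poisson}(La_j)$ variables. For $w\ge0$,

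$$\mathbb Ee^{-wS_j}=\exp\Big(-La_j\int_0^1\frac{w\beta^u}{1+w\beta^u}\,du\Big)=\Big(\frac{1+\beta w}{1+w}\Big)^{a_j}.$$

Call a Poisson or Gamma variable of mean $\nu$ *typical* if it lies within $\sqrt{2\nu h}+h$ of $\nu$. This fails with probability at most $2e^{-h}$ [20, Chapter 2]. Note that $\sqrt{2\nu h}+h\le\nu/2+2h$.

Condition on typical values of all $M_j$. Then $\nu_j=M_j+3h-a_j>0$, and $S_j+\beta B_j$ has Laplace transform $(1+w)^{-a_j}(1+\beta w)^{-\nu_j}$. We may therefore realize the weights as

$$q_j=G_j+A_j+\beta\Gamma_j,\qquad G_j\sim\mathrm{Gamma}(a_j),\quad\Gamma_j\sim\mathrm{Gamma}(\nu_j),$$

with all variables independent. If $a_j=0$, then $G_j=0$.

Condition also on typical values of all $\Gamma_j$. Let $\mathcal B$ be the event that all $G_j$ are typical and (1) fails. The atypical cases have total probability at most $6Ke^{-h}=6\delta^2/K$. It suffices to bound the conditional probability of $\mathcal B$ by $\delta/2$.

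**Step 2: estimates for typical weights.** Put $\omega=\beta(L-1)$ and

$$\varepsilon_j=q_j-G_j-\omega a_j=A_j+\beta(\Gamma_j-(L-1)a_j).$$

Typicality gives

$$a_j+h\le2G_j+5h\le5K^2(G_j+\alpha),\qquad(G_j-a_j)^2\le4h(a_j+h),$$

$$\Gamma_j\le CL(a_j+h),\qquad\varepsilon_j^2\le C\big(\alpha^2+\beta^2Lh(a_j+h)\big).$$

For large $K$, these imply $G_j+\alpha\le q_j\le3(G_j+\alpha)$, and

$$\sum_j\frac{\varepsilon_j^2}{q_j}\le CK(\alpha+\beta^2LhK^2)\le\frac{Ch}K\le\zeta, \tag{8}$$

$$\sum_j\frac{(q_j-(1+\omega)a_j)^2}{q_j}\le40hK^3+2\zeta\le hK^4. \tag{9}$$

**Step 3: the change of variables.** Apply Lemma A.2 with two copies of each loss $f_j$.

- The first has $x_i=\log G_j$, $\xi_i=0$ and $s_i=1/2$. It is omitted if $a_j=0$.
- The second has $x_i=\log A_j$, $\xi_i=\beta\Gamma_j$ and $s_i=K^{-2}$.

Splitting a weight between copies does not change (3). Since all weights are positive, $\mathcal B$ is a subset of $X$.

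Fix $x\in\mathcal B$ and $\eta\in[1/4,1/2]$. The failure of (1) says that $\sum_ja_jg_j>R$. Put $b_j=\sqrt{1+u_j}-1$ and $\sigma=\sum_jq_jb_j^2$. Concavity of the logarithm gives $\log(1+u_j)\ge\eta g_j$, so

$$\sum_ja_jb_j\ge\sum_ja_j\log(1+b_j)\ge R/8. \tag{10}$$

Since $u_j=2b_j+b_j^2$ and $\sum_jq_ju_j=0$, we have $\sum_jq_jb_j=-\sigma/2$. By (9), (10) and Cauchy–Schwarz,

$$\frac R8+\frac\sigma2\le\sum_j\big((1+\omega)a_j-q_j\big)b_j\le\sqrt{hK^4\sigma}.$$

As $R/8\ge h/K$, this gives $hK^{-6}\le\sigma\le4hK^4$. By (5) and $q_j\le3(G_j+\alpha)$, we have $\sigma/(3K^2)\le V\le\sigma$. Therefore

$$V\in I:=[hK^{-9},hK^5]. \tag{11}$$

Also, $b_j^2\le\sigma/\alpha\le4K^6$, so $1/2\le1+u_j\le9K^6$. Each coordinate $\log A_j$ thus moves by at most $1/K$ in passing from $x$ to $y$.

**Step 4: comparing densities.** Let $\rho$ be the product density of $x$. The factor for $\log G_j$ is proportional to $\exp(a_jx_i-e^{x_i})$. The factor for $\log A_j$ is uniform on an interval of length one.

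Let $\rho'$ be the probability density obtained by extending each of these intervals by $1/K$ at both ends. Since $(1+2/K)^{-K}\ge e^{-2}$,

$$\log\frac{\rho'(y)}{\rho(x)}\ge-2+\sum_ja_j\log(1+b_j)-\sum_jG_jb_j.$$

By (8) and (10),

$$-\sum_jG_jb_j=\frac\sigma2+\omega\sum_ja_jb_j+\sum_j\varepsilon_jb_j\ge\frac\sigma2-\sqrt{\zeta\sigma}\ge-\frac\zeta2.$$

Hence $\rho(x)\le e^{2+\zeta/2-R/8}\rho'(y)$. Average over $\eta$, and change variables using Lemma A.2 and (11):

$$\begin{aligned}
\int_{\mathcal B}\rho(x)\,dx&\le4e^{2+\zeta/2-R/8}\int_{\mathcal B}\int_{1/4}^{1/2}\rho'(y(x,\eta))\,d\eta\,dx\\
&\le2^{d+3}e^{2+\zeta/2-R/8}\int\rho'(y)\,dy\int_I\frac{dV}V\\
&=14\cdot2^{d+3}e^{2+\zeta/2-R/8}\log K.
\end{aligned}$$

This is at most $\delta/2$ when $C_1$ is large enough. ∎

### A.5 Proof of Theorem 3.4

The notation in this proof is independent of Algorithm 1. Put $D=\lfloor d/2\rfloor$, and choose

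$$k=\Big\lfloor\frac{\log K}{1000}\Big\rfloor,\quad m=4k\quad\text{(additive case)},$$

$$k=\Big\lfloor\frac{\log K}{1000\log\log K}\Big\rfloor,\quad m=k^3\quad\text{(natural case)}.$$

It suffices to derive a contradiction from the validity of $r=Dk\log K/(100N)$. Note that $Nr\le K^{0.06}$ and $r\le10^{-5}$.

**The distribution.** Take disjoint blocks $T_1,\dots,T_D$ of $m$ points, and give each of their points probability $k/(mN)$. Give a further point $\star$ probability $1/(20N)$, and put the remaining mass on one point $o$. The other points form a null set $Z$ with $|Z|\ge K/2$.

**Encoding the counts.** Let $\mathcal N$ be the set of nonnegative integer vectors $n$ of length $m$ with $1\le|n|\le2k$, where $|n|=\sum_jn_j$. Its size is at most $2^{6k}$ in the additive case and $(m+1)^{2k}$ in the natural case. In both cases, $|\mathcal N|\le K^{0.006}$.

Put $\gamma=K^{-0.02}$. There exist $c_1,\dots,c_m\in[0,1]$ whose weighted means $c(n)=\sum_jn_jc_j/|n|$ satisfy

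$$|c(n)-c(n')|\ge\gamma\quad\text{whenever }n,n'\in\mathcal N\text{ have different supports}. \tag{12}$$

Indeed, draw the $c_j$ independently and uniformly. For each such pair, some $c_j$ has coefficient at least $1/(2k)$ in absolute value in the difference. The pair fails (12) with probability at most $4k\gamma$, and $4k\gamma|\mathcal N|^2<1$.

On $\mathcal D$, define convex functions with values in $[0,1]$ by

$$\varphi_j=\max_{n'\in\mathcal N:\ n'_j=0}\big(1-\psi_{c(n')}/\gamma^2\big)_+.$$

Write $\theta(n)=(c(n),c(n)^2)$. By (12), $\varphi_j(\theta(n))=0$ whenever $n_j>0$. All the $\varphi_j$ vanish at $(1/2,1/2)$.

**The instance.** Let $\Theta=\mathcal D^D$, $\tau=0$ and $\epsilon=K^{-0.12}$. The loss is $1$ at $\star$ and $-1/(40N)$ on $Z\cup\{o\}$. At point $j$ of block $b$, it is

$$\epsilon\,\psi_{c_j}(\theta_b)+\tfrac12\varphi_j(\theta_b)\ge0.$$

The points outside the blocks contribute at least $1/(40N)$ to the true loss of every decision.

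**An event of positive probability.** Call a block *ordinary* if its count vector lies in $\mathcal N$ and, in the natural case, has no entry above $1$. Chebyshev's inequality and a union bound over collisions show that this fails with probability at most $2/k$. The following four statements therefore hold together with probability at least $1-0.1-0.1-0.05-8/k>0$.

1. Every optimal solution satisfies (1).
2. The divergence on the partition $T_1,\dots,T_D,Z,\{o,\star\}$ is at most $r$. Proposition 3.2(a) applies because $D+2\le d+1$.
3. The point $\star$ is unobserved.
4. At least $3D/4$ blocks are ordinary.

Fix such an outcome, and let $\alpha$ be the common reference probability of the unobserved points. By (4),

$$\alpha\le\frac{2r}K,\qquad\sum_b\mathbb Q(T_b)\le2r+\frac{2Dk}N\le3r.$$

A block with $\mathbb Q(T_b)<kK^{-0.05}/N$ contributes at least $0.04k\log K/N$ to the divergence, so there are at most $D/4$ such blocks. Call the remaining ordinary blocks *good*. There are at least $D/2$ of them.

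In both cases, the reference on a good block with counts $n$ has the form $\alpha+\beta n_j$. Since $\beta|n|=\mathbb Q(T_b)-m\alpha$, we have

$$\beta\ge K^{-0.06}/N. \tag{13}$$

**The optimal fragility.** Take $t_0=\frac12\log K$ and set every $\theta_b=(1/2,1/2)$. At $\lambda=1/t_0$, the left side of (3) is at most

$$2rK^{-1/2}+6rt_0\epsilon-\frac{t_0}{160N}<0.$$

Here we used $\mathbb Q(Z\cup\{o\})\ge1/2$, together with $e^v-1\le2v$ and $1-e^{-v}\ge v/2$ on $[0,1]$. Thus an optimum exists and $\lambda^*\le1/t_0$.

Statement 1 gives $\lambda^*r\ge1/(40N)$. Writing $t=1/\lambda^*$, we obtain

$$t_0\le t\le40Nr\le K^{0.07}.$$

Since block losses are nonnegative, (3) gives $\alpha(e^t-1)\le t/(40N)\le r$. Hence

$$\alpha e^{t/2}=\sqrt{\alpha\cdot\alpha e^t}\le2rK^{-1/2}. \tag{14}$$

**The optimal decision.** At this value of $t$, the minimization of (3) separates over blocks. On a good block with counts $n$, compare $\theta_b^*$ with $\theta(n)$. Use $e^v-1\ge v$ at $\theta_b^*$, and use $e^v-1\le v+v^2$ for the observed points at $\theta(n)$, where $v\le t\epsilon\le1$. This gives

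$$\beta t\epsilon\sum_jn_j\psi_{c_j}(\theta_b^*)\le\beta t\epsilon\sum_jn_j\psi_{c_j}(\theta(n))+\beta|n|t^2\epsilon^2+3m\alpha e^{t/2}.$$

The function $\sum_jn_j\psi_{c_j}-|n|\psi_{c(n)}$ is constant, and $\psi_{c(n)}(\theta(n))=0$. By (13) and (14),

$$\psi_{c(n)}(\theta_b^*)\le t\epsilon+\frac{6mrK^{-1/2}}{\beta t\epsilon}\le K^{-0.05}+6mK^{-0.26}\le\frac{\gamma^2}2.$$

Every unobserved point of the block therefore has $\varphi_j(\theta_b^*)\ge1/2$, and hence loss at least $1/4$. Each good block has at least $m/2$ such points. Consequently,

$$\mathbb E_{\mathbb P^*}[l(\theta^*,\tilde z)]\ge\frac D2\cdot\frac m2\cdot\frac k{mN}\cdot\frac14=\frac{Dk}{16N}>\frac{Dk}{50N}=\frac r{t_0}\ge\lambda^*r.$$

This contradicts statement 1. ∎

## B Limitations

The two bounds in Theorem 3.3 differ by a factor of up to $\log\log K$ when $d+\log(1/\delta)$ is smaller than $\log\log K$. We do not determine $r^*$ for $\sqrt K<d<K-1$, and we do not claim that Theorem 3.4 is tight. The constants, including $K_0$, are large and have not been optimized.

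The upper bound requires an exact optimum and a target independent of the sample used to build the reference. A target based on the empirical risk must be computed from separate data. The bound controls the radius and does not compare the fragilities produced by different references.

The lower bounds concern references chosen without seeing the loss. In their hard instances, the target appears attainable from the sample but is not attainable under $\mathbb P^*$. The guarantees of [2] cover this case, and we do not study the effect of excluding it.
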